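# Linear versus Nonlinear Local and Remote Controls of Multiple Systems with Correlated Multiplicative Noises and Unreliable Uplink Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much nonlinear control can gain in the local and remote linear quadratic (LQ) problem of Qi, Xie and Zhang when the Gaussian multiplicative noises of the $L$ subsystems have a correlation matrix $\Sigma$. Suppose that some strategy keeps the cost per stage bounded when the uplinks lose packets independently at rate $q$. We ask which loss rate linear strategies then tolerate, in the worst case over systems of all dimensions. For nonsingular $\Sigma$ the answer is $q/\kappa+O(q^2)$, where $\kappa$ is the largest diagonal entry of $\Sigma^{-1}$. For singular $\Sigma$ it is zero. For systems without local inputs it is of order $q^d$, where $d$ is the least sparsity of a spanning set of the range of $\Sigma$. If in addition all subsystems share one noise, it is exactly $1-(1-q^L)^{1/L}$. The guarantees follow from a lower bound on the cost of every measurable strategy, given by symmetric coupled Riccati equations (CREs). Their sharpness is shown by explicit systems built from delay lines.

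**Index Terms.** Correlated multiplicative noise, multiple subsystems, local and remote controls, packet loss, nonlinear strategies.

## I. Introduction

In a networked control system, the reliability of the links decides whether the plants can be regulated at all. Such systems are usually designed with linear controllers. It is therefore useful to know how much extra reliability this restriction demands.

We study this question for the model of Qi, Xie and Zhang [1], [2]. There are $L$ subsystems with multiplicative noise, each with a local controller, and one remote controller acts on all of them. States reach the remote controller over lossy uplinks, and the downlinks are perfect. In [1] the multiplicative noises of different subsystems are independent, and the proposed controls are linear. We keep the dynamics and the protocol but allow these noises to be correlated, as happens when plants share an environment or a power supply.

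That nonlinear strategies can beat linear ones under asymmetric information goes back to Witsenhausen [3]. For local and remote control with independent additive noises, however, linear strategies are optimal [4]–[6], and the critical loss rates are known [7]. The proofs in [4], [5] use the conditional independence of the subsystems given the common information. Nonlinear gains in stabilizability are known for a scalar plant with multiplicative observation noise [8] and for parallel Gaussian channels [9]. The value of side information about multiplicative noise is studied in [10]. To our knowledge, none of these works, nor any other, compares linear and nonlinear loss thresholds under correlated multiplicative noise.

Correlation creates two difficulties. 1) Conditional independence fails. Each controller can estimate the noise of another subsystem and multiply the estimate by a known signal, and a lower bound must cover all such strategies. 2) A linear strategy can also form products, by passing a signal through the multiplicative noise of another plant. An example that separates the two classes must exclude this.

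The contributions are as follows.

1. For nonsingular $\Sigma$, we bound the cost of every strategy from below. A linear strategy meets the bound once the loss rates are reduced by an explicit amount (Theorem 1).
2. In the worst case over systems, this reduction is sharp to first order in the loss rate. For singular $\Sigma$, no reduction suffices for all systems (Theorem 2).
3. Without local inputs, we find the worst-case exponent for every $\Sigma$ and the exact worst case for a common noise (Theorem 3 and Corollary 2).

The examples have singular additive noise covariances, and their dimensions grow as the bounds are approached.

Section II formulates the problem and introduces the CREs. Section III gives the main results, Section IV treats special cases, and Section V evaluates the bounds. Section VI concludes. The examples are constructed in the Appendix.

*Notation.* We write $\langle x,y\rangle_M=x^TMy$ and $|x|_M^2=x^TMx$. For a block matrix $P$, the matrix $\Sigma\circ P$ has blocks $\Sigma_{ij}P^{ij}$; it is positive semidefinite when $\Sigma$ and $P$ are. The extreme eigenvalues of $\Sigma$ are $\lambda_{\min}$ and $\lambda_{\max}$. Superscripts $i,j$ label subsystems.

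## II. Problem Formulation and Preliminaries

### A. Problem Formulation

For $i=1,\dots,L$, with $L\ge2$, subsystem $i$ obeys

$$
\begin{aligned}
x^i_{k+1}&=A^ix^i_k+B^iu^i_k+B^{i0}u^0_k+w^i_k\zeta^i_k+v^i_k,\\
\zeta^i_k&=\bar A^ix^i_k+\bar B^iu^i_k+\bar B^{i0}u^0_k .
\end{aligned}\tag{1}
$$

Here $w_k=(w^1_k,\dots,w^L_k)\sim\mathcal N(0,\Sigma)$, scaled so that $\Sigma_{ii}=1$. The initial states are Gaussian. The $v^i_k$ are centered Gaussian with time-invariant covariances. All covariances may be singular. We put $v^i_{-1}=x^i_0-Ex^i_0$, $w_{-1}=0$ and $\zeta^i_{-1}=0$.

The state $x^i_k$ is delivered if $\gamma^i_k=1$ and lost if $\gamma^i_k=0$. A loss has probability $q^i\in(0,1)$. Let $\Gamma_k=(\gamma^1_k,\dots,\gamma^L_k)$. All the $w_k$, $v^i_k$ and $\gamma^i_k$ are mutually independent.

Stack the subsystem variables as $X_k,\zeta_k,V_k$, and let $U_k=vec(u^0_k,\dots,u^L_k)$. The noise-free part of (1) is then $AX_k+BU_k$, and $\zeta_k=\bar AX_k+\bar BU_k$. The cost is

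$$
J_N=E\Big[\sum_{k=0}^N\big(|X_k|_Q^2+|U_k|_R^2\big)+|X_{N+1}|^2_{P_{N+1}}\Big].
$$

**Assumption 1.** The input $u^0_k$ is a measurable function of $\Gamma_0,\dots,\Gamma_k$ and the states delivered up to time $k$. The input $u^i_k$ is a measurable function of the same data and $x^i_0,\dots,x^i_k$.

**Assumption 2.** The weights $Q\ge0$, $R>0$ and $P_{N+1}\ge0$ do not depend on $N$.

A strategy is *linear* if each input is an affine function of all the states available to its controller. The coefficients may depend arbitrarily on $k$, $N$ and $\Gamma_0,\dots,\Gamma_k$. This class contains the controllers of [1] and [4]–[7].

Let $J^*_N(q)$ and $J^{\rm lin}_N(q)$ be the infimal costs over all strategies and over linear strategies. When $q$ is a number, all links have that loss rate. It suffices to consider strategies of finite cost, under which all states and inputs are square integrable.

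A system *tolerates* $q$ if $\sup_NJ^*_N(q)/(N+1)<\infty$. Its *linear threshold* is

$$
q_{\rm lin}=\sup\{\tilde q:\ \sup_NJ^{\rm lin}_N(\tilde q)/(N+1)<\infty\},\qquad\sup\emptyset=0 .
$$

**Problem 1.** Determine $f_\Sigma(q)$, the infimum of $q_{\rm lin}$ over all systems (of any dimensions and weights) that have noise correlation $\Sigma$ and tolerate $q$. Determine also $f^0_\Sigma(q)$, the same infimum over systems without local inputs.

The answers involve two quantities. The first is the largest variance inflation factor of the noise,

$$
\kappa=\max_i\kappa^i,\qquad \kappa^i=1/\operatorname{Var}(w^i_k\mid w^j_k,\ j\ne i).
$$

It is infinite exactly when $\Sigma$ is singular. Otherwise $\kappa^i=(\Sigma^{-1})_{ii}\in[1,1/\lambda_{\min}]$. The second is the least integer $d$ such that the range of $\Sigma$ is spanned by vectors with at most $d$ nonzero entries.

**Remark 1.** Fix all link outcomes, and let $T$ be a set of links that fail at each of the times $s+1,\dots,k$. The noises $w^i_s,v^i_s$ first enter $x^i_{s+1}$. Induction on time therefore shows that, up to time $k$, the remote inputs and the states and inputs of subsystems outside $T$ are functions of the noises other than $(w^i_s,v^i_s)_{i\in T}$.

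Our lower bounds on $J_N^*$ use only this property and causality. They remain valid if each local controller observes its own past noises and may put any function of its data in a packet.

### B. Coupled Riccati Equations

Given matrices $\Delta_{k+1}\ge0$, define backward in time

$$
\begin{aligned}
Z_{k+1}&=\Sigma\circ P_{k+1}+\Delta_{k+1},\\
\Lambda_k&=R+B^TP_{k+1}B+\bar B^TZ_{k+1}\bar B,\\
K_k&=-\Lambda_k^{-1}(B^TP_{k+1}A+\bar B^TZ_{k+1}\bar A),\\
P_k&=Q+A^TP_{k+1}A+\bar A^TZ_{k+1}\bar A-K_k^T\Lambda_kK_k .
\end{aligned}\tag{2}
$$

**Lemma 1.** We have $\Lambda_k>0$ and $P_k\ge0$. Put $c_N=E|X_0|^2_{P_0}+\sum_{k=0}^NE|V_k|^2_{P_{k+1}}$. At any loss rates, every strategy of finite cost satisfies

$$
J_N=c_N+\mathcal D-\sum_{k=0}^NE|\zeta_k|^2_{\Delta_{k+1}},\qquad
\mathcal D:=\sum_{k=0}^NE|U_k-K_kX_k|^2_{\Lambda_k}.\tag{3}
$$

*Proof.* Completing the square gives

$$
|X|_Q^2+|U|_R^2+|AX+BU|^2_{P_{k+1}}+|\bar AX+\bar BU|^2_{Z_{k+1}}=|X|^2_{P_k}+|U-K_kX|^2_{\Lambda_k},
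$$

and the signs follow by backward induction. Moreover,

$$
E|X_{k+1}|^2_{P_{k+1}}=E|AX_k+BU_k|^2_{P_{k+1}}+E|\zeta_k|^2_{\Sigma\circ P_{k+1}}+E|V_k|^2_{P_{k+1}}.
$$

Combining the two identities and summing over $k$ gives (3). ∎

For the rest of this section, let $\Sigma$ be nonsingular. Define $\phi^i$ by

$$
\frac1{\phi^i}=\kappa^i\Big(\frac1{q^i}-1\Big)+\frac1{\lambda_{\min}},\tag{4}
$$

so that $\phi^i\le q^i$. Let $\mathcal I^i$ embed $u^i$ in $U$, and let $\mathcal J^i$ embed $x^i$ in $X$. The CREs consist of (2), with $\Delta_k=\operatorname{diag}(\phi^iD^i_k)$ and $D^i_{N+1}=0$, together with

$$
|z|^2_{D^i_k}=\min_\nu\Big\{|\mathcal I^i\nu-K_k\mathcal J^iz|^2_{\Lambda_k}+q^i|A^iz+B^i\nu|^2_{D^i_{k+1}}\Big\}.\tag{5}
$$

The minimizer is unique and has the form $\nu=K^i_kz$. Put

$$
F^i_k=A^i+B^iK^i_k,\qquad M^i_k=\mathcal I^iK^i_k-K_k\mathcal J^i,\qquad
\Phi^i_{s,k}=M^i_kF^i_{k-1}\cdots F^i_{s+1}.
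$$

Iterating (5) gives

$$
|z|^2_{D^i_{s+1}}=\sum_{k=s+1}^N(q^i)^{k-s-1}|\Phi^i_{s,k}z|^2_{\Lambda_k}.\tag{6}
$$

The first-order condition in (5) gives, for all $z,x,u$,

$$
\langle M^i_kz,\mathcal I^iu-K_k\mathcal J^ix\rangle_{\Lambda_k}
+q^i\langle F^i_kz,A^ix+B^iu\rangle_{D^i_{k+1}}=\langle z,x\rangle_{D^i_k}.\tag{7}
$$

Finally, for a given strategy define

$$
\mathcal A=\sum_{s=-1}^N\sum_{i=1}^LE\Big[\phi^i|\zeta^i_s|^2_{D^i_{s+1}}+q^i|v^i_s|^2_{D^i_{s+1}}\Big].
$$

The next lemma is used twice: with covariance $\Sigma^{-1}$ for the lower bound, and with covariance $\Sigma$ for the linear strategy.

**Lemma 2.** Consider a strategy of finite cost, run at loss rates that may differ from the $q^i$ in the CREs. Let $\omega_k$ be a fixed linear image of $w_k$ in $\mathbb R^L$, with covariance $\Omega$ whose largest eigenvalue is $\ell$. Let $g^i_k$ be a fixed function of $\gamma^i_k$, with mean $\bar g^i$ and second moment $r^i\le q^i$. Suppose the numbers $\theta^i$ satisfy

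$$
(\theta^i)^2\big[\Omega_{ii}r^i+(\ell-\Omega_{ii})(\bar g^i)^2\big]\le\phi^i .\tag{8}
$$

Define

$$
e^i_0=g^i_0v^i_{-1},\qquad e^i_{k+1}=g^i_{k+1}\big(F^i_ke^i_k+\theta^i\omega^i_k\zeta^i_k+v^i_k\big).\tag{9}
$$

Then $\sum_{k=0}^NE\big|\sum_iM^i_ke^i_k\big|^2_{\Lambda_k}\le\mathcal A$.

*Proof.* With $\chi^i_{s,k}=g^i_{s+1}\cdots g^i_k$, we have

$$
M^i_ke^i_k=\sum_{s=-1}^{k-1}\chi^i_{s,k}\Phi^i_{s,k}(\theta^i\omega^i_s\zeta^i_s+v^i_s).
$$

The noises at time $s$ are centered and independent of the earlier noises and of all link outcomes. Hence terms with different $s$ are orthogonal, and each $v^i_s$ term is orthogonal to all other terms. With $t=k-s$, the $v^i_s$ term contributes at most $(q^i)^tE|\Phi^i_{s,k}v^i_s|^2_{\Lambda_k}$.

Put $z^i=\theta^i\Phi^i_{s,k}\zeta^i_s$. The variables $\chi^1_{s,k},\dots,\chi^L_{s,k}$, $\omega_s$ and $\zeta_s$ are independent. In the inner product of $\Lambda_k$, therefore,

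$$
\begin{aligned}
E\Big|\sum_i\chi^i_{s,k}\omega^i_sz^i\Big|^2
&=\sum_{i,j}\Omega_{ij}(\bar g^i\bar g^j)^tE\langle z^i,z^j\rangle+\sum_i\Omega_{ii}\big[(r^i)^t-(\bar g^i)^{2t}\big]E|z^i|^2\\
&\le\sum_i\big[\Omega_{ii}(r^i)^t+(\ell-\Omega_{ii})(\bar g^i)^{2t}\big]E|z^i|^2\\
&\le\sum_i\phi^i(q^i)^{t-1}E|\Phi^i_{s,k}\zeta^i_s|^2 .
\end{aligned}
$$

The last step uses $(\bar g^i)^2\le r^i\le q^i$ and (8). Now sum over $s$ and $k$ and apply (6). ∎

## III. The Lower Bound and Its Sharpness

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\Sigma$ be nonsingular. With the CREs (2), (4), (5), put

$$
\underline J_N=c_N+\sum_{s=-1}^N\sum_{i=1}^Lq^iE|v^i_s|^2_{D^i_{s+1}}.
$$

(a) At loss rates $q^i$, every strategy has $J_N\ge\underline J_N$.

(b) Suppose the loss rates $\tilde q^i$ satisfy

$$
\frac{1-\tilde q^i}{\tilde q^i}\ \ge\ \kappa^i\,\frac{1-q^i}{q^i}+\frac1{\lambda_{\min}}-\frac1{\lambda_{\max}} .\tag{10}
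$$

At these rates, the following linear strategy has $J_N\le\underline J_N$:

$$
\begin{aligned}
U_k&=K_k\hat X_k+\sum_i\mathcal I^iK^i_k(x^i_k-\hat x^i_k),\\
\hat x^i_k&=\bar x^i_k+\beta^i\gamma^i_k(x^i_k-\bar x^i_k),\qquad
\beta^i=\frac{\lambda_{\max}}{\tilde q^i+\lambda_{\max}(1-\tilde q^i)},\\
\bar X_{k+1}&=(A+BK_k)\hat X_k,\qquad\bar X_0=EX_0 .
\end{aligned}\tag{11}
$$

In particular, $J^{\rm lin}_N(\tilde q)\le J^*_N(q)$ for every $N$.

*Proof.* By (3), $J_N=\underline J_N+\mathcal D-\mathcal A$. It is enough to compare $\mathcal D$ with $\mathcal A$.

(a) Apply Lemma 2 with $\omega_k=\Sigma^{-1}w_k$, $g^i_k=1-\gamma^i_k$ and $\theta^i=\phi^i/q^i$. Then $\Omega=\Sigma^{-1}$ and $\bar g^i=r^i=q^i$, so (8) holds with equality by (4). Thus $G_k=\sum_iM^i_ke^i_k$ satisfies

$$
\sum_{k=0}^NE|G_k|^2_{\Lambda_k}\le\mathcal A .\tag{12}
$$

Since $E[\omega^i_sw^j_s]=\delta_{ij}$ and the noises are Gaussian, the centered pair $(\omega^i_s,v^i_s)$ is independent of the collection of all noises other than $w^i_s,v^i_s$. For fixed link outcomes, $e^i_k$ contains a term from time $s$ only if link $i$ fails at $s+1,\dots,k$. Remark 1 then shows that $e^i_k$ is orthogonal to $u^0_k$, and to $x^j_k,u^j_k$ for $j\ne i$.

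Let $\alpha^i_k=E\langle e^i_k,x^i_k\rangle_{D^i_k}$. This orthogonality, with (1) and (9), gives

$$
\alpha^i_{k+1}=q^iE\langle F^i_ke^i_k,A^ix^i_k+B^iu^i_k\rangle_{D^i_{k+1}}
+\phi^iE|\zeta^i_k|^2_{D^i_{k+1}}+q^iE|v^i_k|^2_{D^i_{k+1}}.
$$

Using the orthogonality again and then (7),

$$
\begin{aligned}
E\langle M^i_ke^i_k,U_k-K_kX_k\rangle_{\Lambda_k}
&=E\langle M^i_ke^i_k,\mathcal I^iu^i_k-K_k\mathcal J^ix^i_k\rangle_{\Lambda_k}\\
&=\alpha^i_k-\alpha^i_{k+1}+\phi^iE|\zeta^i_k|^2_{D^i_{k+1}}+q^iE|v^i_k|^2_{D^i_{k+1}} .
\end{aligned}
$$

We have $\alpha^i_0=q^iE|v^i_{-1}|^2_{D^i_0}$ and $\alpha^i_{N+1}=0$. Summing over $i$ and $k$ yields

$$
\sum_{k=0}^NE\langle G_k,U_k-K_kX_k\rangle_{\Lambda_k}=\mathcal A .
$$

The inequality $|y|^2\ge2\langle G,y\rangle-|G|^2$ and (12) now give $\mathcal D\ge\mathcal A$.

(b) Every controller can compute $\hat X_k$, so (11) is admissible. The errors $e^i_k=x^i_k-\hat x^i_k$ satisfy (9) with $\omega_k=w_k$, $\theta^i=1$ and $g^i_k=1-\beta^i\gamma^i_k$. Also, $U_k-K_kX_k=\sum_iM^i_ke^i_k$. Direct calculation and (10) give

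$$
r^i+(\lambda_{\max}-1)(\bar g^i)^2=\Big(\frac{1-\tilde q^i}{\tilde q^i}+\frac1{\lambda_{\max}}\Big)^{-1}\le\phi^i .
$$

This is (8), and it implies $r^i\le q^i$. Lemma 2 gives $\mathcal D\le\mathcal A$. ∎

**Remark 2.** Completion of squares is used for independent additive noises in [5]. Splitting an erasure variable into its mean and a centered perturbation, as in Lemma 2, is familiar from [11]. The new step is the test process driven by $\Sigma^{-1}w_k$, which takes the place of conditional independence.

The following examples limit any improvement of (10). Cases (II) and (III) are used in Section IV.

**Lemma 3.** There is a constant $c_2>0$, depending only on $\Sigma$, with the following property. Let $q,\tilde q\in(0,1)$ satisfy one of these conditions:

- (I) $\tilde q>q/\kappa$;
- (II) all entries of $\Sigma$ equal $1$, and $1-(1-\tilde q)^L>q^L$;
- (III) $\tilde q>c_2q^d$.

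Then there is a system (1) with correlation $\Sigma$ and weights $Q=I$, $R=I$, $P_{N+1}=0$ such that:

1. at loss rate $q$, a strategy that is polynomial in the observed states achieves $\sup_kE(|X_k|^2+|U_k|^2)<\infty$;
2. at every loss rate in $[\tilde q,1)$, $\liminf_{N\to\infty}J^{\rm lin}_N/N^2>0$.

In cases (II) and (III) the system has no local inputs.

*Proof.* See the Appendix. ∎

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $q\in(0,1)$. If $\Sigma$ is singular, then $f_\Sigma(q)=0$. If $\Sigma$ is nonsingular, then

$$
\frac{q}{\kappa+c_\Sigma\,q}\ \le\ f_\Sigma(q)\ \le\ \frac q\kappa,\qquad
c_\Sigma=1-\kappa+\frac1{\lambda_{\min}}-\frac1{\lambda_{\max}} .\tag{13}
$$

The ratio of the two bounds is at most $1+Lq$.

*Proof.* Lemma 3(I) gives $f_\Sigma(q)\le q/\kappa$, also when $\kappa=\infty$. For nonsingular $\Sigma$, the rate $\tilde q=q/(\kappa+c_\Sigma q)$ satisfies (10) for every $i$, so Theorem 1 gives the lower bound. Finally, $0\le c_\Sigma\le1/\lambda_{\min}\le\operatorname{Tr}\Sigma^{-1}\le L\kappa$. ∎

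## IV. Discussions

### A. Independent Noise Case

**Corollary 1.** Under Assumptions 1 and 2, linear strategies are optimal for all systems with correlation $\Sigma$, all horizons and all loss rates if and only if $\Sigma=I$. In that case the optimal cost is $\underline J_N$, and (11) with $\beta^i=1$ attains it.

*Proof.* If $\Sigma=I$, then (10) permits $\tilde q^i=q^i$. If $\Sigma\ne I$, then $\kappa>1$, and Lemma 3(I) applies with $\tilde q=q$. ∎

**Remark 3.** For $\Sigma=I$, the controller (11) has the structure proposed in [1], but our CREs are not the asymmetric equations given there. The recursion for $H_k$ in [1] lets the whole input vector, including $u^0_k$, respond to the estimation error, which the remote controller does not observe. In (5) only $u^i_k$ responds to the error of subsystem $i$. No result of [1] or [2] is used here.

### B. Case without Local Inputs

When only the remote controller acts, a positive guarantee survives for singular $\Sigma$.

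**Theorem 3.** Under Assumptions 1 and 2, for every $\Sigma$ there are $c_1,c_2>0$ such that, for all $q\in(0,1)$,

$$
\max\big\{c_1q^d,\ 1-(1-q^L)^{1/L}\big\}\ \le\ f^0_\Sigma(q)\ \le\ c_2q^d .
$$

*Proof.* The upper bound is Lemma 3(III). We prove the lower bound in three steps.

*Step 1: the unreported noise.* For a set $T$ of links, let $\Sigma_T=\operatorname{Cov}(w_k\mid w^j_k,\ j\notin T)$. This matrix increases with $T$. Its range consists of the vectors in the range of $\Sigma$ that are supported on $T$. By the definition of $d$, the average of $\Sigma_T$ over $|T|=d$ has the same range as $\Sigma$. That average is therefore at least $\varepsilon\Sigma$ for some $\varepsilon\in(0,1]$.

Put $\phi=\max\{q^L,\varepsilon q^d\}\le q$. Let $T$ now be the random set of links that fail at $t\ge1$ given times. For each fixed $T'$ we have $E\Sigma_T\ge q^{t|T'|}\Sigma_{T'}$. Taking $T'$ to be all links, or averaging over $|T'|=d$, we obtain

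$$
E\Sigma_T\ge\phi^t\Sigma,\qquad\Pr(i\in T)\ge\phi^t .\tag{14}
$$

*Step 2: all strategies.* Use (2) with

$$
\Delta_k=\phi\,\Sigma\circ D_k,\qquad D_k=K_k^T\Lambda_kK_k+\phi A^TD_{k+1}A,\qquad D_{N+1}=0 .
$$

Let $W_s$ be the vector with blocks $w^i_s\zeta^i_s+v^i_s$, and put

$$
\mathcal A^0=\phi\sum_{s=-1}^NE|W_s|^2_{D_{s+1}}
=\sum_{-1\le s<k\le N}\phi^{k-s}E|K_kA^{k-s-1}W_s|^2_{\Lambda_k}.
$$

By (3), $J_N=\underline J^0_N+\mathcal D-\mathcal A^0$, where $\underline J^0_N=c_N+\phi\sum_{s=-1}^NE|V_s|^2_{D_{s+1}}$ does not depend on the strategy.

Let $\mathcal G_s$ be generated by all link outcomes and the noises up to time $s$. The maps $\partial_s=E[\cdot|\mathcal G_s]-E[\cdot|\mathcal G_{s-1}]$ are mutually orthogonal projections, and $\partial_sW_t=\delta_{st}W_s$. For $s<k$,

$$
\partial_s(U_k-K_kX_k)=H-K_kA^{k-s-1}W_s,
$$

where $H$ is a linear combination of the $\partial_sU_t$ with $t\le k$.

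Let $T$ be the set of links that fail at $s+1,\dots,k$. By Remark 1, $H$ is determined by $\mathcal G_{s-1}$ and $(w^j_s,v^j_s)_{j\notin T}$. Given these data, $W_s$ has covariance

$$
\Sigma_T\circ(\zeta_s\zeta_s^T)+\operatorname{diag}\big(1_{\{i\in T\}}\operatorname{Cov}v^i_s\big).
$$

The set $T$ is independent of $\zeta_s$, so by (14) the mean of this matrix is at least $\phi^{k-s}E[W_sW_s^T]$. Hence

$$
E|\partial_s(U_k-K_kX_k)|^2_{\Lambda_k}\ge\phi^{k-s}E|K_kA^{k-s-1}W_s|^2_{\Lambda_k}.
$$

Summing gives $\mathcal D\ge\mathcal A^0$, and so $J^*_N(q)\ge\underline J^0_N$.

*Step 3: a linear strategy.* Suppose $1-(1-\tilde q)^L\le\phi$. Take $U_k=K_k\hat X_k$, where $\hat X_k=X_k$ if all packets arrive at time $k$. Otherwise let $\hat X_k$ be the prediction $\bar X_k$ of (11).

The error satisfies $e_0=g_0W_{-1}$ and $e_{k+1}=g_{k+1}(Ae_k+W_k)$, where $g_k$ indicates that some packet is lost. At loss rate $\tilde q$ we have $Eg_k\le\phi$. Expanding into orthogonal terms as in Lemma 2 gives $\mathcal D\le\mathcal A^0$.

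Thus $J^{\rm lin}_N(\tilde q)\le J^*_N(q)$. Both $\tilde q=1-(1-q^L)^{1/L}$ and $\tilde q=\varepsilon q^d/L$ qualify. ∎

### C. Common Noise Case

**Corollary 2.** Under Assumptions 1 and 2, if $w^1_k=\dots=w^L_k$, then for all $q\in(0,1)$,

$$
f^0_\Sigma(q)=1-(1-q^L)^{1/L}.
$$

Hence, without local inputs, a common noise is the worst correlation for linear control.

*Proof.* Combine Theorem 3 with Lemma 3(II). ∎

**Remark 4.** The formula equates the probability that *some* packet is lost at rate $f^0_\Sigma(q)$ with the probability that *all* packets are lost at rate $q$. In the systems that approach it, a nonlinear controller can cancel the newest disturbance using any one current packet, while a linear controller needs all of them.

## V. Numerical Examples

The following numbers are evaluations of the proved bounds.

### A. Two Subsystems with Local Inputs

Let $L=2$, with correlation coefficient $\rho$. Theorem 2 reads

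$$
\frac{(1-\rho^2)\,q}{1+(2|\rho|-\rho^2)\,q}\le f_\Sigma(q)\le(1-\rho^2)\,q .
$$

Take $\rho=0.8$. Every system that tolerates $10\%$ loss tolerates $3.28\%$ loss under linear control. For some such system, all linear strategies fail at $3.61\%$. For $\rho=1$, some system tolerates $99\%$ loss although all linear strategies fail at $1\%$.

### B. Ten Subsystems without Local Inputs

Let $L=10$ and $q=0.93$, so that $q^L\approx0.484$. Whatever $\Sigma$ is, a system that tolerates $93\%$ loss tolerates $6.3\%$ loss under linear control. With a common noise, there is such a system for which all linear strategies fail at $6.5\%$.

## VI. Conclusion

For jointly Gaussian multiplicative noises, independence is exactly the condition under which the linear structure proposed in [1] is always optimal. With local inputs, linear control costs a worst-case factor $\kappa$ in tolerable loss rate as $q\to0$, and an unbounded factor when $\Sigma$ is singular. Without local inputs, the worst-case tolerable rate falls from $q$ to order $q^d$. We have not closed the second-order gap in (13), and the constants in Theorem 3 are not optimized for general $\Sigma$.

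## Appendix: Proof of Lemma 3

Each subsystem contains an unstable delay loop. The remote input creates a multiplicative disturbance in the sum of the loops. Any part of this disturbance that is not cancelled immediately is amplified, and the later correction creates a new disturbance. We tune the gains so that stability depends on the fraction that is missed.

### A. The Systems

Choose $a,\sigma,h>0$ and an integer $m\ge L$, and put $n=5m$. The remote input is $u^0_k=(s^1_k,\dots,s^L_k)$, and we write $s_k=\sum_is^i_k$. In case (I), subsystems $2,\dots,L$ have scalar local inputs. All other local inputs are absent and are read as zero.

Inputs vanish at negative times, and $y^i_k=0$ for $k\le0$. For $k\ge1$, let

$$
\begin{aligned}
y^i_k&=\bar y^i_k+\xi^i_k+v^i_{k-1},\\
\bar y^i_k&=a(y^i_{k-n}-s^i_{k-n}-u^i_{k-n})+h\,w^i_{k-2m-i}u^i_{k-n},\\
\xi^i_k&=\sigma\,w^i_{k-1}b^i_k\,s_{k-n}.
\end{aligned}\tag{15}
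$$

Here the $v^i_k$ are scalar $\mathcal N(0,1)$ noises. The factors $b^i_k$ are specified below, and in each case $\pi_k=\sum_iw^i_{k-1}b^i_k$ has variance one.

Let $\psi(\Gamma_k)$ be the squared $L^2$ distance from $\pi_k$ to the span of those $w^i_{k-1}b^i_k$ for which $\gamma^i_k=1$. In each case we give numbers $\eta_0<\eta_1$ and estimates $\hat\pi^0_k,\dots,\hat\pi^L_k$ such that

$$
\begin{aligned}
E\Big(\pi_k-\sum_{i=0}^L\hat\pi^i_k\Big)^2&\le\eta_0&&\text{at loss rate }q,\\
E\,\psi(\Gamma_k)&\ge\eta_1&&\text{at all loss rates}\ge\tilde q .
\end{aligned}\tag{16}
$$

Estimates that are not mentioned are zero.

**Case (I).** Relabel so that $\kappa^1=\kappa$, and write $E[w^1_k\mid w^j_k,\ j\ge2]=\sum_{j\ge2}\tau_jw^j_k$. Put $b^1_k=w^1_{k-m-1}$ and $b^j_k=0$ for $j\ge2$. Take

$$
\hat\pi^0_k=\gamma^1_k\pi_k,\qquad\hat\pi^j_k=(1-\gamma^1_k)\,\tau_jw^j_{k-1}b^1_k\quad(j\ge2).
$$

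Then (16) holds with $\eta_0=q/\kappa$ and $\eta_1=\tilde q$.

**Case (II).** Write $w_k$ for the common scalar noise. We use additive masks, an idea taken from secret sharing (cf. [12]):

$$
b^1_k=w_{k-m-1}-\mu\sum_{j=2}^Lw_{k-m-j},\qquad b^j_k=\mu\,w_{k-m-j}\quad(j\ge2).
$$

Thus $\pi_k=w_{k-1}w_{k-m-1}$. Let $\hat\pi^0_k=\pi_k$ if some packet arrives at time $k$, and let it be zero otherwise. This gives $\eta_0=q^L$.

If packet $1$ is lost, then $\psi=1$. If packet $j\ge2$ is lost, its mask cannot be removed, and $\psi\ge\mu^2/(1+\mu^2)$. So we may take

$$
\eta_1=\big[1-(1-\tilde q)^L\big]\frac{\mu^2}{1+\mu^2},
$$

which exceeds $\eta_0$ for large $\mu$.

**Case (III).** The vectors in the range of $\Sigma$ with fewer than $d$ nonzero entries span a proper subspace of that range. Choose a nonzero linear functional on the range that vanishes on this subspace. Write it as $\sum_{i\in I}\tau_iw^i_k$, where the $w^i_k$, $i\in I$, are linearly independent and every $\tau_i\ne0$. Scale it to variance one. Put $b^i_k=\tau_i$ for $i\in I$, and $b^i_k=0$ otherwise.

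Let $\hat\pi^0_k$ be the conditional mean of $\pi_k$ given $\Gamma_k$ and the $w^i_{k-1}$ with $\gamma^i_k=1$. Suppose fewer than $d$ packets are lost. Two possible noise vectors that agree on the delivered entries then differ by a vector on which the functional vanishes, so $\hat\pi^0_k=\pi_k$. Hence we may take $\eta_0=\binom Ldq^d$.

Fix $i\in I$. If packet $i$ is lost, then

$$
\psi\ge\varepsilon':=\tau_i^2\operatorname{Var}(w^i_k\mid w^j_k,\ j\in I\setminus\{i\})>0 .
$$

Take $\eta_1=\varepsilon'\tilde q$ and $c_2=\binom Ld/\varepsilon'$.

In all three cases, $\hat\pi^0_k$ is linear in $w_{k-1}$ and $E(\hat\pi^0_k)^2\le1$. The number $C=\sum_{i\ge1}E(\hat\pi^i_k)^2$, computed at loss rate $q$, does not depend on $a,\sigma,h,m$.

**Realization in the form (1).** At time $k\ge1$, subsystem $i$ generates the auxiliary signals

$$
w^i_{k-1}\cdot1,\qquad w^i_{k-1}u^i_{k-1-3m+i},\qquad w^i_{k-1}s_{k-1-4m+j}\quad(1\le j\le L).\tag{17}
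$$

In case (III) only the first is generated. The state $x^i_k$ consists of:

- the constant $1$;
- the values of $y^i$ and of the signals (17) at times $k-n,\dots,k$;
- the values of $u^0$ and $u^i$ at times $k-n,\dots,k-1$.

All entries except the constant start at zero. The quantities $w^i_{k-2m-i}u^i_{k-n}$ and $b^i_ks_{k-n}$ are linear in $x^i_{k-1}$. The state update therefore has the form (1).

**Parameters.** Fix $\eta\in(\eta_0,\eta_1)$, and then $\delta\in(0,1/2)$ with $(1-\delta)(1-2\delta)\eta_1\ge\eta$. Put $h^2=L/\delta$ and $\sigma^2=1/(\eta a^2)$. Choose $a\ge1/\delta$, and then $m$, so large that

$$
\frac{\eta_0}{\eta}+(1+h^2C)\sigma^2+a^2Lq^m<1 .\tag{18}
$$

**Energy balance.** Put

$$
y_k=\sum_iy^i_k,\qquad e_k=y_k-s_k-\sum_{i\ge1}u^i_k,\qquad Y_k=Ey_k^2,\qquad S_k=Es_k^2 .
$$

Summing (15) over $i$ gives

$$
y_{k+n}=ae_k+h\sum_iw^i_{k+3m-i}u^i_k+\sigma\pi_{k+n}s_k+\sum_iv^i_{k+n-1}.
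$$

The variables $e_k,u^i_k,s_k$ depend only on link outcomes and on noises before time $k$. The displayed noise factors are independent of these, centered, and mutually uncorrelated. Under every strategy of finite cost, therefore,

$$
Y_{k+n}=a^2Ee_k^2+h^2\sum_iE(u^i_k)^2+\sigma^2S_k+L .\tag{19}
$$

### B. Failure of Every Linear Strategy

Let the loss rate be at least $\tilde q$. Under a linear strategy, every signal is affine in the additive noises once $w$ and the link outcomes are fixed. The part that is linear in $v$ is orthogonal to the remaining part. It is obtained by setting the constant states and the offsets of the strategy to zero. For a lower bound on the cost we may make this change, after which the first signal in (17) vanishes.

Fix $k\ge n$ and condition on all link outcomes. Let $\mathcal V$ be the span of $\xi^1_k,\dots,\xi^L_k$ in $L^2$. Every state entry up to time $k$, other than the $y^i_k$, is orthogonal to $\mathcal V$:

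- If the entry does not involve $w_{k-1}$, this holds because $w_{k-1}$ is centered. The same argument applies to $y^i_k-\xi^i_k$.
- Otherwise the entry is a product in (17), which occurs only in cases (I) and (II). Its input factor was chosen before time $k-2m$. In these cases $b^i_k$ is centered and depends only on noises at times $k-2m,\dots,k-m-1$. It is thus independent of all other factors in the inner product, which vanishes.

A subsystem with $b^i_k\not\equiv0$ has no local input, so its $y^i_k$ can enter an input at time $k$ only if $\gamma^i_k=1$. The projection of $e_k$ on $\mathcal V$ is therefore

$$
\sigma s_{k-n}\Big(\pi_k-\sum_i\gamma^i_k\,t_i\,w^i_{k-1}b^i_k\Big)
$$

for some coefficients $t_i$ determined by the link outcomes. Its conditional second moment is at least $\sigma^2\psi(\Gamma_k)$ times that of $s_{k-n}$. The latter depends only on $\Gamma_0,\dots,\Gamma_{k-n}$. Averaging and using (16), we get

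$$
Ee_k^2\ge\eta_1\sigma^2S_{k-n}.\tag{20}
$$

For $k<n$ this holds trivially.

The Cauchy–Schwarz inequality, applied to $y_k=e_k+s_k+\sum_iu^i_k$, gives

$$
Y_k\le\frac{Ee_k^2}{\delta}+\frac{S_k}{1-2\delta}+h^2\sum_iE(u^i_k)^2 .
$$

Our choice of parameters gives $(a^2-1/\delta)\eta_1\sigma^2\ge(1-\delta)\eta_1/\eta\ge1/(1-2\delta)$. Combining these two inequalities with (19) and (20), we find that for $0\le k\le N-n$,

$$
Y_{k+n}+\frac{S_k}{1-2\delta}\ \ge\ Y_k+\frac{S_{k-n}}{1-2\delta}+L .
$$

Hence $Y_k+S_{k-n}/(1-2\delta)\ge L\lfloor k/n\rfloor$ for $0\le k\le N$. It follows that

$$
J_N\ge\frac1L\sum_{k=0}^N(Y_k+S_k)\ge(1-2\delta)\sum_{k=0}^N\lfloor k/n\rfloor .
$$

The bound is uniform over linear strategies, which proves assertion 2.

### C. A Stabilizing Polynomial Strategy

Let the loss rate be $q$. For $k\ge n$, let $\mathcal E_k$ be the event that every link delivers at least once during $k-m,\dots,k-1$. Its complement has probability at most $Lq^m$. The event is independent of the noises, of $\Gamma_k$, and of the link outcomes up to time $k-n$. These variables determine $y^i_k$, $\bar y^i_k$, $\hat\pi^i_k$ and $s_{k-n}$.

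On $\mathcal E_k$, the delivered states reveal every $\bar y^i_k$ and $b^i_k$ to all controllers. The state $x^i_k$ contains $w^i_{k-1}$. So controller $i$ can compute $\hat\pi^i_k$, for $i=0,\dots,L$. On $\mathcal E_k$, apply

$$
s^1_k=\bar y^1_k+\sigma\hat\pi^0_ks_{k-n},\qquad
s^i_k=\bar y^i_k,\quad u^i_k=\sigma\hat\pi^i_ks_{k-n}\quad(i\ge2).
$$

Apply zero inputs off $\mathcal E_k$ and for $k<n$.

On $\mathcal E_k$ we have $e_k=\sigma s_{k-n}(\pi_k-\sum_{i\ge0}\hat\pi^i_k)+\sum_iv^i_{k-1}$. Off it we have $e_k=y_k$. Thus

$$
Ee_k^2\le Lq^mY_k+\eta_0\sigma^2S_{k-n}+L,\qquad\sum_iE(u^i_k)^2\le C\sigma^2S_{k-n}.
$$

Since $\hat\pi^0_k$ is linear in $w_{k-1}$ and has second moment at most one,

$$
S_k\le E\Big(\sum_i\bar y^i_k\Big)^2+\sigma^2S_{k-n}\le Y_k .
$$

Substituting into (19) gives, for $k\ge n$,

$$
Y_{k+n}\le(a^2Lq^m+\sigma^2)Y_k+\Big(\frac{\eta_0}\eta+h^2C\sigma^2\Big)Y_{k-n}+(a^2+1)L .
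$$

By (18), the two coefficients sum to less than one. Hence $Y_k$ is bounded, and so are $S_k$, $E(u^i_k)^2$ and $E(\xi^i_k)^2$.

It remains to bound the individual loops. For $i\ge2$, the quantity $y^i_k-s^i_k-u^i_k$ equals $\xi^i_k+v^i_{k-1}-u^i_k$ on $\mathcal E_k$, and equals $y^i_k$ off it. By (15) and the orthogonality used for (19),

$$
E(y^i_{k+n})^2\le a^2Lq^m\,E(y^i_k)^2+\text{const}.
$$

Since $a^2Lq^m<1$, the second moments of $y^i_k$, and hence of $s^i_k$, are bounded. The same follows for $y^1_k$ and $s^1_k$ by subtraction from $y_k$ and $s_k$. Every other state entry is a constant, a noise, a delayed copy of one of these signals or of a local input, or such a copy times an independent standard Gaussian. This proves assertion 1. ∎
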